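\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Prop.}
\newtheorem{lemma}{Lemma}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Exact Conditions for Existence and Uniqueness of Energy-Efficient
Power Control Equilibria under Self-Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the efficiency functions for which the bit-per-Joule
power control game, with self-interference and maximum power constraints, has
a pure Nash equilibrium in every network. Let $f$ be continuous and strictly
increasing, with $f(\gamma)/\gamma$ vanishing at zero and at infinity, and let
$\bar\gamma$ be the smallest maximizer of this ratio. It is shown that an
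equilibrium always exists if and only if $1/f(1/t)$ is convex for
$t\ge1/\bar\gamma$. There is always exactly one if and only if this convexity
is strict and the maximizer is unique. Both conditions are already necessary
for two-user impulse-radio networks with all-Rake receivers. The S-shape
assumed by Bacci, Luise, Poor and Tulino is neither necessary nor sufficient.
For every continuously differentiable $f$ that violates the convexity
condition, deciding whether an all-Rake network has an equilibrium is NP-hard.
Necessary and sufficient conditions are also derived for terminals with
positive circuit power, for general interference gains and twice continuously
differentiable $f$ with $f'>0$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{attery-powered} terminals that share a radio channel must
balance the reliability of their links against the energy they spend. When
each terminal strikes this balance on its own, the network has a predictable
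operating point only if the individual decisions are mutually consistent.
Existence and uniqueness of a Nash equilibrium are therefore the first
questions to ask of a distributed power control scheme.

In \cite{goodman}, power control is formulated as a game whose payoff is the
number of bits delivered per Joule. Pricing is added in \cite{saraydar}, and
receiver design in \cite{meshkati}. In these works the packet success rate is
an S-shaped (first convex, then concave) function $f$ of the
signal-to-interference-plus-noise ratio (SINR). This shape makes the payoff
quasi-concave when the SINR is proportional to the user's own power
\cite{rodriguez}. Fixed operating costs are included in \cite{betz,varma}.

In impulse-radio ultrawideband (IR-UWB) systems, multipath causes
self-interference (SI), and the SINR saturates as the power grows
\cite{gezici}. Bacci, Luise, Poor and Tulino \cite{blpt} introduced the
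corresponding game. Their Theorems 1 and 2 state that it has a unique
equilibrium for every increasing, continuously differentiable, S-shaped $f$
with $f(0)=f'(0)=0$ and $f(\infty)=1$; see also \cite{blp}. Games with SI and
circuit power were later studied for relay networks \cite{zcjb}. In
\cite{zsbjd}, existence and uniqueness are proved for
$f(\gamma)=\log(1+\gamma)$ under rate constraints, and in \cite{zsd} sufficient
conditions are given for a game that also accounts for delay. The usual method
is to establish quasi-concavity and then to show that the best response is a
standard function in the sense of Yates \cite{yates}. To our knowledge, the
conditions on $f$ obtained in this way have not been shown to be necessary.

This work gives conditions that are necessary and sufficient. Assuming only
that $f$ is continuous and strictly increasing, with $f(\gamma)/\gamma$
vanishing at both ends, we show that existence in every network is equivalent
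to one property: up to the SI-free target SINR, the mean number of
transmissions $1/f$ is a convex function of the inverse SINR. A strict version
of the property characterizes uniqueness. The function used in the simulations
of \cite{blpt} passes both tests. We exhibit a rational S-shaped function that
fails them, so the two theorems of \cite{blpt} do not hold in the generality
stated there. When a continuously differentiable $f$ fails the first test, it
is NP-hard to recognize the networks that have an equilibrium. Finally, for
smooth $f$ with $f'>0$ and general gains, we find the exact conditions in the
presence of circuit power. The uniqueness condition covers best responses that
are not standard functions. Rate constraints, delay and multiple carriers are
not considered.

Sect.~\ref{sec:problem} sets up the model. The two characterizations are
stated in Sect.~\ref{sec:game}. Sect.~\ref{sec:ne} treats individual networks
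and circuit power, and Sect.~\ref{sec:so} the cooperative solution. Examples
follow in Sect.~\ref{sec:ex} and conclusions in Sect.~\ref{sec:end}. The
theorems are proved in the appendices.

\section{Problem Statement}\label{sec:problem}

\subsection{Formulation}

Each of $K$ users selects a transmit power $p_k\in[0,\bar p]$ and obtains an
SINR $\gamma_k$. Up to a constant factor, its utility is
\begin{equation}\label{eq:u}
 u_k=\frac{f(\gamma_k)}{p_k},
\end{equation}
with $u_k=0$ when $p_k=0$. We call $f$ an \emph{efficiency function} if it is
continuous and strictly increasing on $[0,\infty)$, $f(0)=0$, and
$f(\gamma)/\gamma\to0$ both as $\gamma\to0$ and as $\gamma\to\infty$. The
smallest maximizer of $f(\gamma)/\gamma$ is denoted by $\bar\gamma$. An
\emph{equilibrium} always means a Nash equilibrium in pure strategies.

\subsection{System Model}

We take as given the SINR model of \cite{gezici,blpt},
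\[
 \gamma_k=\frac{h_k^{(\mathrm{SP})}p_k}
 {h_k^{(\mathrm{SI})}p_k+\sum_{j\ne k}h_{kj}^{(\mathrm{MAI})}p_j+\sigma^2},
\]
whose gains describe the signal part, the SI and the multiple-access
interference. Introduce the received power $q_k=h_k^{(\mathrm{SP})}p_k$, its
\emph{cap} $\bar q_k=h_k^{(\mathrm{SP})}\bar p$, the \emph{SI level}
$s_k=h_k^{(\mathrm{SI})}/h_k^{(\mathrm{SP})}$, and the \emph{couplings}
$w_{kj}=h_{kj}^{(\mathrm{MAI})}/h_j^{(\mathrm{SP})}$. The level $s_k$ is
written $1/\gamma_{0,k}$ in \cite{blpt}. Then
\begin{equation}\label{eq:sinr}
 \gamma_k=\frac{q_k}{s_kq_k+I_k(\bq)},\qquad
 I_k(\bq)=\sigma^2+\sum_{j\ne k}w_{kj}q_j .
\end{equation}
A \emph{network} is any choice of $K$, $\sigma^2>0$, $\bar q_k>0$, $s_k\ge0$
and $w_{kj}\ge0$. This includes every Rake receiver with
$h_k^{(\mathrm{SP})}>0$.

An \emph{all-Rake (ARake) network} is specified by $\sigma^2$, $\bar p$, the
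number $N_f$ of pulses per symbol, the number $N_c$ of positions per frame, and
nonzero tap vectors $\bal_k=(\alpha_l^{(k)})_{l=1}^L\in\mathbb R^L$, extended
by zero. Let $N=N_fN_c$ and
$r_k(m)=\|\bal_k\|^{-2}\sum_l\alpha^{(k)}_l\alpha^{(k)}_{l+m}$. With combining
weights equal to the taps, the gains of \cite[Sect.~II-B]{blpt} give
$\bar q_k=\|\bal_k\|^2\bar p$ and
\begin{align}
 s_k&=\frac4N\sum_{m=1}^{L-1}\min\Big\{\frac m{N_c},1\Big\}r_k(m)^2,
 \label{eq:s}\\
 w_{kj}&=\frac{\sum_m\big(\sum_l\alpha^{(k)}_l\alpha^{(j)}_{l+m}\big)^2}
 {N\|\bal_k\|^2\|\bal_j\|^2}
 =\frac1N\sum_{|m|<L}r_k(m)r_j(m).\label{eq:w}
\end{align}
The last equality is Parseval's identity. Scaling $\bal_k$ changes the cap
$\bar q_k$ and no other parameter.

\section{The Noncooperative Power Control Game}\label{sec:game}

Facing interference $I_k$, user $k$ in effect chooses the \emph{ratio}
$x_k=q_k/I_k$ in $[0,X_k]$, where $X_k=\bar q_k/I_k$. Its utility is
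$h_k^{(\mathrm{SP})}g_{s_k}(x_k)/I_k$, where
\[
 g_s(x)=\frac1x\,f\Big(\frac x{1+sx}\Big),\qquad g_s(0)=0 .
\]
Since $0\le g_s\le g_0$, this function is jointly continuous in $(s,x)$ and
vanishes as $x\to\infty$, uniformly in $s$. It is positive for $x>0$, so best
responses are positive. The best-response ratios form the set
$\xi_{s_k}(X_k)$, where
\[
 \xi_s(X)=\argmax_{0\le x\le X}g_s(x).
\]
We write $x_k^*$ for the smallest global maximizer of $g_{s_k}$.

When $f$ is a packet success rate,
\[
 H(t)=\frac1{f(1/t)}
\]
is the mean number of transmissions per packet at inverse SINR $t$. Consider
the following conditions.
\begin{itemize}
\item \textbf{(C)} $H$ is convex on $[1/\bar\gamma,\infty)$.
\item \textbf{(SC)} $H$ is strictly convex on $[1/\bar\gamma,\infty)$, and
$\bar\gamma$ is the only maximizer of $f(\gamma)/\gamma$.
\end{itemize}

\begin{theorem}\label{th:ex}
For an efficiency function $f$, the following are equivalent:
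\begin{enumerate}
\item $f$ satisfies (C);
\item every network has an equilibrium;
\item every two-user ARake network has an equilibrium.
\end{enumerate}
If (C) fails, then for all $N_f,N_c$ with $N$ large enough there are an $L$ and
a nonempty open set of pairs $(\bal_1,\bal_2)\in\mathbb R^{2L}$ for which no
equilibrium exists.
\end{theorem}

Theorem~\ref{th:ex} is proved in App.~\ref{pr:ex}. Its last assertion shows
that, for those parameters, nonexistence has positive probability under any
fading law with an everywhere positive density.

\begin{theorem}\label{th:un}
For an efficiency function $f$, the following are equivalent:
\begin{enumerate}
\item $f$ satisfies (SC);
\item every network has exactly one equilibrium;
\item every two-user ARake network has at most one equilibrium.
\end{enumerate}
Under (SC), the best response of user $k$ is $\min\{\bar q_k,x_k^*I_k\}$. From
any positive feasible start, simultaneous best responses $\bq^{(n)}$ converge
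to the equilibrium $\bq^*$, with
\begin{equation}\label{eq:rate}
 \|\log\bq^{(n)}-\log\bq^*\|_\infty\le
 \varrho^n\|\log\bq^{(0)}-\log\bq^*\|_\infty,\qquad
 \varrho=1-\frac{\sigma^2}{\max_kI_k(\bar\bq)} .
\end{equation}
\end{theorem}

Theorem~\ref{th:un} is proved in App.~\ref{pr:un}. In both theorems the
sufficiency proofs apply unchanged when each user has its own efficiency
function. Neither condition asks for differentiability. Above $\bar\gamma$,
they ask only that $f(\gamma)/\gamma$ not exceed, or not regain, its maximum.
Hence $f$ need not be S-shaped.

\section{Analysis of the Nash Equilibrium}\label{sec:ne}

When (C) fails, some networks still have a unique equilibrium. This is the case
whenever the targets are unambiguous and can be met within the caps, which is
the regime of the large-system analysis in \cite{blpt}.

\begin{proposition}\label{prop:light}
Let $f$ be any efficiency function. Suppose that each $g_{s_k}$ has a single
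maximizer, and that some $\bq^\circ$ with $0\le\bq^\circ\le\bar\bq$ satisfies
$q_k^\circ=x_k^*I_k(\bq^\circ)$ for all $k$. Then $\bq^\circ$ is the only
equilibrium. The first hypothesis excludes at most countably many SI levels.
\end{proposition}

The proof is in App.~\ref{pr:light}. One might hope to extend
Prop.~\ref{prop:light} to an efficient test that applies to every network.
Unless $\mathrm P=\mathrm{NP}$, this is impossible.

\begin{theorem}\label{th:np}
Fix $N_c$, let $\sigma^2=\bar p=1$, and fix an efficiency function that is
continuously differentiable on $(0,\infty)$ and violates (C). It is NP-hard to
decide whether an ARake network, given by $N_f$ and rational taps, has an
equilibrium. Moreover, for every even $K$ some $K$-user ARake network has at
least $2^{K/2}$ equilibria.
\end{theorem}

The proof is in App.~\ref{pr:np}. For each continuously differentiable
efficiency function, the existence problem is thus either trivial or NP-hard.

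We now let the terminals consume circuit power, as in \cite{betz,zcjb,zsbjd}.
In units of received power, and up to a constant factor, the utility becomes
\begin{equation}\label{eq:uc}
 u_k=\frac{f(\gamma_k)}{q_k+c_k},\qquad c_k>0,
\end{equation}
and the $c_k$ are part of the network. Define the elasticities of $f$ and $f'$,
\[
 \eta(\gamma)=\frac{\gamma f'(\gamma)}{f(\gamma)},\qquad
 \kappa(\gamma)=\frac{\gamma f''(\gamma)}{f'(\gamma)} .
\]

\begin{theorem}\label{th:c}
Let $f$ be continuous on $[0,\infty)$ and twice continuously differentiable on
$(0,\infty)$, with $f(0)=0$, $f'>0$ on $(0,\infty)$, and
$f(\gamma)/\gamma\to0$ as $\gamma\to\infty$. Consider the utilities
\eqref{eq:uc}.
\begin{enumerate}
\item Every network has an equilibrium if and only if
\begin{equation}\label{eq:ca}
 \kappa\le\max\{2(\eta-1),\,0\}\quad\text{on }(0,\infty).
\end{equation}
\item Every network has exactly one equilibrium if and only if
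\begin{equation}\label{eq:cb}
 \kappa\le\max\{2(\eta-1),\,\tfrac12(\eta-1)\}\quad\text{on }(0,\infty).
\end{equation}
In this case \eqref{eq:rate} holds.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{pr:c}. Here necessity refers to general networks; we
do not claim it within the ARake class.

Since $\gamma\eta'/\eta=1+\kappa-\eta$, the familiar hypothesis of a
nonincreasing elasticity (cf.\ \cite{zsd}) reads $\kappa\le\eta-1$.
Theorem~\ref{th:c} replaces its coefficient $1$ by $2$ where $\eta>1$ and by
$1/2$ where $\eta<1$. Both changes weaken the hypothesis, and no further
weakening is possible.

\section{Social Optimum}\label{sec:so}

We return to the utilities \eqref{eq:u}. The cooperative solution is examined
in \cite{blpt} under the conjecture that it balances the SINRs. Under (C), no
such conjecture is needed to reduce it to convex programming. Let
\[
 \mathcal Q=\{\bq:\ 0<q_k\le\bar q_k,\ \gamma_k(\bq)\le\bar\gamma
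 \text{ for all }k\}.
\]

\begin{proposition}\label{prop:so}
Let the efficiency function satisfy (C). Then $\mathcal Q$ is convex and each
$1/u_k$ is jointly convex on $\mathcal Q$. Every Pareto-optimal utility vector
with positive entries is attained at a minimizer of $\sum_k\lambda_k/u_k$ over
$\mathcal Q$, for some weights $\lambda_k\ge0$ that are not all zero.
Conversely, every minimizer for positive weights is Pareto-optimal.
\end{proposition}

\begin{IEEEproof}
The constraints defining $\mathcal Q$ are linear. The function $1/u_k$ is a
positive multiple of $q_kH\big((s_kq_k+I_k(\bq))/q_k\big)$. This is the
perspective of a convex function composed with an affine map, so it is convex.

Every feasible $\bq>0$ is weakly dominated by a point of $\mathcal Q$. Indeed,
Lemma~\ref{lm:con} below gives $\bq'$ with $q_k'=\min\{q_k,x_k^*I_k(\bq')\}$.
No user has more interference at $\bq'$ than at $\bq$, and each either keeps
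its power or uses an optimal ratio, so none loses. The ratio $x_k^*$ yields an
SINR of at most $\bar\gamma$ (App.~\ref{app:1}), so $\bq'\in\mathcal Q$.

The reciprocals of a positive Pareto-optimal utility vector are therefore
attained on $\mathcal Q$. They form a boundary point of the convex set
$\{(1/u_k(\bq))_k:\bq\in\mathcal Q\}+\mathbb R_+^K$, and a supporting
hyperplane supplies the weights. A dominated minimizer for positive weights
would also be dominated within $\mathcal Q$, which is impossible.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{Functions That Satisfy the Conditions}

A continuously differentiable efficiency function with strictly decreasing
$\eta$ satisfies (SC). Indeed, $\bar\gamma$ is then the only root of $\eta=1$.
Below it, the function $V$ of App.~\ref{app:1} has the strictly decreasing
derivative $V'(f(\gamma))=(1-1/\eta(\gamma))/\gamma$. This applies to
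$f(\gamma)=(1-e^{-\gamma/2})^M$ with $M\ge2$, for which
$\eta=M(\gamma/2)/(e^{\gamma/2}-1)$. The game simulated in \cite{blpt} thus
does have a unique equilibrium.

For $f(\gamma)=\gamma^{1/4}+\gamma^{1/2}$ we have $1/4<\eta<1/2$ and
$0<\gamma\eta'=(\eta-\frac14)(\frac12-\eta)\le1/64$. Hence
$\kappa\le\eta-1+1/16<(\eta-1)/2$, and \eqref{eq:cb} holds. Without SI, the
unconstrained best response for \eqref{eq:uc} is $c_k\eta/(1-\eta)$, evaluated
at the optimal SINR. That SINR falls as the interference grows, and so does the
best response. It is therefore not a standard function, yet the equilibrium is
always unique.

\subsection{Functions That Violate the Conditions}

\begin{proposition}\label{prop:cex}
Let $P(z)=z^2+z^{10}$ and $\lambda>0$. The function
\[
 f(\gamma)=\frac{P(\gamma/\lambda)}{1+P(\gamma/\lambda)}
\]
is smooth, strictly increasing and S-shaped, with $f(0)=f'(0)=0$ and
$f(\infty)=1$. It violates (C).
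\end{proposition}

\begin{IEEEproof}
We may take $\lambda=1$. The sign of $f''$ is that of
$P''(1+P)-2P'^2=2T(\gamma^2)$, where
\[
 T(\nu)=1-3\nu+45\nu^4+6\nu^5-55\nu^9 .
\]
For $0<\nu\le2/3$ we have $T(\nu)\ge1-3\nu+37\nu^4>0$, by the
arithmetic--geometric mean inequality applied to
$37\nu^4,\frac13,\frac13,\frac13$. For $\nu\ge2/3$, the derivative of
$T(\nu)/\nu^5$ is $-5\nu^{-6}+12\nu^{-5}-45\nu^{-2}-220\nu^3$. It is negative
because $45\nu^3>12$. So $T$ changes sign once, and $f$ is S-shaped.

For $0<\gamma\le1$,
\[
 \eta(\gamma)\ge\frac{2+10\gamma^8}{(1+\gamma^8)(2+\gamma^8)}>1,
\]
so $\bar\gamma>1$. Finally $H(t)=1+t^{10}/(1+t^8)$, and
\[
 H''(t)=\frac{2t^8(t^8-3)(t^8-15)}{(1+t^8)^3}
\]
is negative for $3<t^8<15$.
\end{IEEEproof}

By Theorems~\ref{th:ex} and~\ref{th:un}, this $f$ admits ARake networks with no
equilibrium and ARake networks with several. The SI level used in those
constructions scales as $1/\lambda$, so for large $\lambda$ they also respect
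the bound $\gamma_{0,k}\ge1$ of \cite{blpt}. The step of \cite{blpt} that fails
is the claim that the first-order optimality equation has a single positive
root.

With circuit power, even concavity does not ensure uniqueness. The function
$f(\gamma)=1-(e^{-\gamma}+e^{-\gamma/100})/2$ has $\eta(10)<0.1$ and
$\kappa(10)>-0.2$, which violates \eqref{eq:cb}.

\section{Conclusion}\label{sec:end}

We have characterized the efficiency functions for which the bit-per-Joule game
with self-interference has an equilibrium, or exactly one, in every network.
Without circuit power, the deciding property is the convexity of the mean
number of transmissions in the inverse SINR, up to the SI-free target. The same
property reduces the cooperative problem to convex programming. If a
continuously differentiable efficiency function lacks it, deciding existence is
NP-hard even with ARake receivers. With circuit power and smooth $f$, existence
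and uniqueness over general networks are each equivalent to one differential
inequality.

\appendices

\section{}\label{app:1}

Dividing all powers by $\sigma^2$, we assume in both appendices that
$\sigma^2=1$, unless stated otherwise.

Let $V(y)=y/f^{-1}(y)$ for $0<y<f(\infty)$, with $V(0)=0$. This continuous
function has smallest maximizer $\bar y=f(\bar\gamma)$. The function $H$ is
increasing, and $H^{-1}(n)=nV(1/n)$. The transformation $V\mapsto nV(1/n)$ is an
involution that preserves concavity and strict concavity. Hence $H$ is
(strictly) convex on $[1/\bar\gamma,\infty)$ if and only if $V$ is (strictly)
concave on $[0,\bar y]$.

If $\gamma=x/(1+sx)$ and $y=f(\gamma)$, then $1/x=1/\gamma-s$, and so
\begin{equation}\label{eq:V}
 g_s(x)=V_s(y):=V(y)-sy .
\end{equation}
Thus SI acts as a linear price on $y$. The map $x\mapsto y$ is an increasing
homeomorphism from $(0,\infty)$ onto $\{V_s>0\}$. For $y>\bar y$ we have
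$V_s(y)\le V_s(\bar y)$, with strict inequality if $s>0$. In particular, the
smallest maximizer of $V_s$ lies in $[0,\bar y]$.

We need four lemmas. The first is known; it is the contraction form
\cite{nuzman} of two-sided scalability \cite{sung}.

\begin{lemma}\label{lm:con}
Let $B_k:[1,\infty)\to(0,\bar q_k]$ satisfy
$|\log B_k(I)-\log B_k(I')|\le|\log I-\log I'|$. Then the map
$\bq\mapsto(B_k(I_k(\bq)))_k$ has exactly one fixed point in
$\prod_k(0,\bar q_k]$, and its iterates satisfy \eqref{eq:rate}.
\end{lemma}

\begin{IEEEproof}
In the variables $\log q_j$ the domain is closed and convex. The gradient of
$\log I_k$ in these variables has $\ell_1$-norm $1-1/I_k\le\varrho<1$. Apply
Banach's fixed point theorem in the maximum norm.
\end{IEEEproof}

\begin{lemma}\label{lm:jump}
For all but countably many $s$, distinct local maximizers of $g_s$ have
distinct values. If (C) fails, there are $s>0$ and $0<a<b<x^*$ such that $x^*$
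is the only maximizer of $g_s$ and
\begin{equation}\label{eq:jump}
 \xi_s(X)=\{a\}\ \ (a\le X<b),\qquad \xi_s(b)=\{a,b\},\qquad
 \xi_s(X)\subset(b,X]\ \ (X>b).
\end{equation}
In particular, no best-response ratio at level $s$ lies in $(a,b)$.
\end{lemma}

\begin{IEEEproof}
Let $J,J'\subset(0,f(\infty))$ be compact intervals with rational endpoints and
$\max J<\min J'$. When $s$ grows by $\Delta$, the difference
$\max_JV_s-\max_{J'}V_s$ grows by at least $\Delta(\min J'-\max J)$. It
therefore vanishes for at most one $s$. There are countably many such pairs,
and the first claim follows from \eqref{eq:V}.

If (C) fails, $V$ differs from its least concave majorant on $[0,\bar y]$.
There is then an interval $[y_1,y_2]$ on which the majorant is affine, with
slope $s_0$ say, and meets $V$ only at the endpoints. Both endpoints maximize
$V_{s_0}$ on $[0,\bar y]$. Since $V(y_1)<V(\bar y)$, we have $s_0>0$. Since the
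maximum of $V_{s_0}$ is positive, $y_1>0$. Fix $y_3\in(y_1,y_2)$. For all
$s\in(0,s_0)$ close to $s_0$,
\[
 V_s(y_3)<V_s(y_1),\qquad V_s(y)<V_s(y_2)\quad(0\le y<y_2).
\]
Choose such an $s$ outside the countable exceptional set, and let $x_3<x_2$ be
the ratios corresponding to $y_3,y_2$. With $\mu=\max_{[0,x_3]}g_s$ we have
$g_s(x_3)<\mu<g_s(x_2)$.

Put $b=\inf\{x:g_s(x)>\mu\}\in(x_3,x_2)$. Then $g_s(b)=\mu$ and $g_s\le\mu$ on
$[0,b]$. Each point of $[0,b)$ where $g_s=\mu$ is a local maximizer, so there
is exactly one such point $a$. For $X>b$, the maximum over $[0,X]$ exceeds
$\mu$. This proves \eqref{eq:jump}. The global maximizer is unique by the
choice of $s$, and it exceeds $b$.
\end{IEEEproof}

\begin{lemma}\label{lm:gap}
Let $\Psi:[0,\infty)\to(0,\infty)$ be such that $\Psi(q)$ and $q/\Psi(q)$ are
strictly increasing, and let $\Psi(\hat xI_0)=I_0$ for some $\hat x,I_0>0$.
Suppose that a user's best-response ratios are all above $\hat x$ when $I<I_0$,
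all below $\hat x$ when $I>I_0$, and different from $\hat x$ when $I=I_0$. Then
no power $q$ is a best response to the interference $\Psi(q)$.
\end{lemma}

\begin{IEEEproof}
Both $\Psi(q)-I_0$ and $q/\Psi(q)-\hat x$ have the sign of $q-\hat xI_0$. Each
of the three possible signs contradicts the hypothesis.
\end{IEEEproof}

\begin{lemma}\label{lm:pair}
For any $N_f$, $N_c$, $s\ge0$ and positive caps, there is a two-user ARake
network with those caps, $s_1=s_2=s$, and $0<w_{12}=w_{21}\le1/N$.
\end{lemma}

\begin{IEEEproof}
Take $\alpha_l^{(1)}=\vartheta^{l-1}$ and $\alpha_l^{(2)}=(-\vartheta)^{l-1}$
with $\vartheta\in[0,1]$. Then $r_2(m)=(-1)^mr_1(m)$, so $s_1=s_2$. This level
is continuous in $\vartheta$ and vanishes at $\vartheta=0$. At $\vartheta=1$ we
have $r_1(m)=1-|m|/L$, and the level tends to infinity with $L$. So it equals
$s$ for suitable $L$ and $\vartheta$.

For $m\ge0$, $r_1(m)$ is nonnegative and nonincreasing. Hence
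$Nw_{12}=1+2\sum_{m\ge1}(-1)^mr_1(m)^2\le1$. The cross-correlation of two
nonzero finite sequences is nonzero, so $w_{12}>0$. Scaling the two vectors
sets the caps.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:ex}}\label{pr:ex}

Under (C), $V_s$ is concave on $[0,\bar y]$, so $g_s$ is nondecreasing up to
its smallest maximizer. Thus $B_k(I)=\min\{\bar q_k,x_k^*I\}$ is a best
response, and Lemma~\ref{lm:con} yields an equilibrium. So 1) implies 2), which
implies 3).

Suppose that (C) fails. Take $s,a,b,x^*$ from Lemma~\ref{lm:jump}, let $N>x^*$,
and take the network of Lemma~\ref{lm:pair}. Its coupling $w$ satisfies
$0<wx^*<1$. Choose $\hat x\in(a,b)$ and set
\[
 I_0=\frac{1+wx^*}{1-w^2\hat xx^*},\qquad \bar q_1=bI_0,\qquad
 \bar q_2=x^*(1+w\bar q_1).
\]
User 2 can always afford the ratio $x^*$. At an equilibrium, therefore,
$I_1=\Psi(q_1)$ with $\Psi(q)=1+wx^*(1+wq)$. We have $\Psi(\hat xI_0)=I_0$ and
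$X_1=bI_0/I_1$. By \eqref{eq:jump}, Lemma~\ref{lm:gap} applies to user 1, so
there is no equilibrium.

The utilities are jointly continuous in the nonzero tap vectors and in
$(p_1,p_2)\in[0,\bar p]^2$. By compactness, a limit of such networks with
equilibria has an equilibrium. Nonexistence thus persists on an open set.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:un}}\label{pr:un}

Under (SC), $V_s$ is strictly concave on $[0,\bar y]$, and
$V_s(y)<V_s(\bar y)$ for $y>\bar y$, even when $s=0$. So $g_s$ has one
maximizer and increases strictly up to it. The only best response is
$\min\{\bar q_k,x_k^*I_k\}$, and Lemma~\ref{lm:con} gives 2) and
\eqref{eq:rate}. Clearly 2) implies 3).

Suppose that (C) holds and (SC) fails. Then $V$ has two maximizers, or it is
affine with some slope $s\ge0$ on a subinterval of $[0,\bar y]$. In either case
some $g_s$ has two maximizers $x'<x''$. Apply Lemma~\ref{lm:pair} with $N>x''$
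and large caps. The profile $q_1=q_2=x/(1-wx)$ is an equilibrium both for
$x=x'$ and for $x=x''$.

Suppose now that (C) fails, and take $s,a,b,x^*,w$ as in App.~\ref{pr:ex}. By
\eqref{eq:jump}, there are points $X_+\in(b,x^*)$ arbitrarily close to $b$ with
$X_+\in\xi_s(X_+)$. Put
\begin{equation}\label{eq:flip}
 Q=\frac{X_+(1+wa)}{1-w^2aX_+},\qquad
 X_-=\frac Q{1+wQ}=\frac{X_+(1+wa)}{1+wX_+}.
\end{equation}
As $X_+\downarrow b$, $X_-$ tends to $b(1+wa)/(1+wb)\in(a,b)$. Fix $X_+$ with
$X_-\in(a,b)$, and give both users the cap $Q$. At the profile $(Q,\,a(1+wQ))$
we have $X_1=X_+$ and $X_2=X_-$, and the ratios used are $X_+$ and $a$. This is
an equilibrium with $q_2<q_1$. Exchanging the users gives another.
\hfill$\blacksquare$

\subsection{Proof of Prop. \ref{prop:light}}\label{pr:light}

The profile $\bq^\circ$ is an equilibrium. Let $\bq$ be any equilibrium. No
best-response ratio exceeds $x_k^*$. If $\lambda=\max_kq_k/q_k^\circ>1$, then
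at an index attaining the maximum,
\[
 q_k\le x_k^*I_k(\bq)<\lambda x_k^*I_k(\bq^\circ)=q_k,
\]
which is absurd. So $\bq\le\bq^\circ$. Every user can then afford its optimal
ratio, and $q_k=x_k^*I_k(\bq)$. Exchanging $\bq$ and $\bq^\circ$ in the
argument gives $\bq=\bq^\circ$. The last claim follows from
Lemma~\ref{lm:jump}.
\hfill$\blacksquare$

\section{}\label{app:2}

\subsection{Proof of Theorem \ref{th:np}}\label{pr:np}

Satisfiability is NP-complete for formulas in which every clause has three
distinct variables and every variable occurs in at most four clauses
\cite{tovey}. We encode such a formula in a nominal network, show that the
encoding survives small perturbations, and then realize a small perturbation by
ARake channels. Take $s,a,b,x^*$ from Lemma~\ref{lm:jump}. The constants
$\eps,X_+,\delta,\tau$ are chosen in this order and do not depend on the
formula.

\emph{Step 1: the nominal network.} Let $\theta=(6a+b)/7$, and choose $\eps>0$
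with
\[
 1+15\eps x^*<\min\{2,\theta/a\},\qquad 5\sqrt{\eps/s}\le1/4 .
\]
By Sard's theorem, $g_s$ has regular values arbitrarily close to $g_s(b)$ from
above. Let $X_+$ be the first point at which $g_s$ reaches such a value. Then
$g_s'(X_+)>0$, and $g_s<g_s(X_+)$ on $[0,X_+)$. Take the value so close to
$g_s(b)$ that $X_+\in(b,x^*)$ and $X_-\in(a,b)$, where $Q$ and $X_-$ are given
by \eqref{eq:flip} with $w=\eps$.

There are $0<\Delta<\Delta'$ such that $g_s'>0$ on
$[X_+-\Delta',X_++\Delta']$ and
$g_s(X_+-\Delta)>\max_{[0,X_+-\Delta']}g_s$. Both inequalities persist at
nearby levels, so
\begin{equation}\label{eq:stable}
 X\in\xi_{s'}(X)\quad\text{whenever }|X-X_+|\le\Delta
 \text{ and $s'$ is close to }s .
\end{equation}
For $0<\delta\le\eps$ put $z_0=\delta(5a+b)/2$. We require $\delta$ to be so
small that
\begin{equation}\label{eq:delta}
 \frac{1+z_0+\eps x^*}{1+\eps x^*}\cdot
 \frac{1-\eps^2bx^*}{1-\eps^2ax^*}<1 .
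\end{equation}

All users have level $s$. Couplings are symmetric, and those not listed are
zero.
\begin{itemize}
\item Each variable has two \emph{literal users}, one for each of its literals.
They have cap $Q$ and mutual coupling $\eps$.
\item Each clause has a \emph{checker}, with cap
$b(1+z_0+\eps x^*)/(1-\eps^2ax^*)$, and a \emph{follower}, with cap $3x^*$.
Their mutual coupling is $\eps$.
\item Each checker has coupling $\delta$ with each of the three literal users
of its clause.
\end{itemize}
Since $\eps x^*<1/15$, all caps are at most $3x^*$. Each user has at most five
neighbors, so $I_k\le1+15\eps x^*<2$ on $[0,3x^*]^K$. A follower therefore has
$X>3x^*/2$, and its best-response ratio is $x^*$.

Suppose that a checker uses the ratio $x\le3x^*$, that its follower uses $x^*$,
and that its literal users contribute interference $z$. The checker's total
interference is then $(1+z+\eps x^*)/(1-\eps^2xx^*)$, so its largest affordable
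ratio is
\begin{equation}\label{eq:X}
 X=b\cdot\frac{1+z_0+\eps x^*}{1+z+\eps x^*}\cdot
 \frac{1-\eps^2xx^*}{1-\eps^2ax^*}.
\end{equation}

Denote the nominal couplings by $w^\circ_{kj}$. A \emph{$\tau$-copy} is a
network on the same users whose levels and caps are within $\tau$ of the
nominal ones, and in which $\sum_{j\ne k}|w_{kj}-w^\circ_{kj}|\le\tau$ for all
$k$.

\emph{Step 2: a satisfying assignment gives an equilibrium.} Let true literal
users transmit at their caps. Impose $q_k=aI_k(\bq)$ on false literal users and
checkers, and $q_k=x^*I_k(\bq)$ on followers. In the nominal network these
equations define a self-map of $[0,3x^*]^K$ with Lipschitz constant at most
$5\eps x^*<1/3$ in the maximum norm. They therefore have a unique solution.

A literal user receives interference at most $12\delta x^*$ from checkers. By
\eqref{eq:flip}, it has $X=X_++O(\delta)$ if true and $X=X_-+O(\delta)$ if
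false. Every literal user has power at least $a$, and a true one has power
$Q>b$. Every checker thus has
\[
 z_0+\delta(b-a)/2=\delta(2a+b)\le z\le9\delta x^* .
\]
Use \eqref{eq:X} with $x=a$, and fix $\delta$ small enough. True literal users
then have $|X-X_+|\le\Delta/2$. The values $X$ of false literal users and
checkers lie in a compact subset of $(a,b)$ that does not depend on the
formula. Let $J\subset(a,b)$ be a compact interval containing this subset in
its interior.

In a $\tau$-copy, replace $a$ in the equation of user $k$ by a maximizer of
$g_{s_k}$ on $[0,\max J]$, and replace $x^*$ by $x_k^*$. As $\tau\to0$, these
tend to $a$ and $x^*$, because the corresponding maximizers of $g_s$ are
unique. In particular, the former eventually belongs to $\xi_{s_k}(X)$ for all
$X\in J$. By the contraction bound, the solution of the perturbed equations
tends to the nominal solution, uniformly over formulas. Together with
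\eqref{eq:stable}, this shows that for small $\tau$ every user plays a feasible
best response.

\emph{Step 3: an equilibrium gives a satisfying assignment.} Call a literal
user \emph{loud} if its power exceeds $\theta$. We claim that, for small $\tau$
and at every equilibrium of a $\tau$-copy, no variable has two loud users and
every clause has a loud literal user. Making the loud literals true then
satisfies the formula.

If the claim fails, take offending variables or clauses along a sequence
$\tau\to0$, with the formulas allowed to vary. Only boundedly many users and
neighbors are involved, so their powers converge along a subsequence. By
continuity, the two literal users, or the checker and its follower, play best
responses for the nominal parameters in the limit.

In the case of a variable, both limiting powers are at least $\theta>aI_k$.
Both ratios exceed $a$, and hence are at least $b$. The smaller power $q$
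satisfies $q\ge b(1+\eps q)$. This gives the contradiction
\[
 b\le\frac q{1+\eps q}\le\frac Q{1+\eps Q}=X_-<b .
\]

In the case of a clause, $0\le z\le3\delta\theta<z_0$. If the checker's ratio
$x$ is at most $a$, then \eqref{eq:X} gives $X>b$, contrary to \eqref{eq:jump}.
If $x\ge b$, then \eqref{eq:X} and \eqref{eq:delta} give $X<b\le x$, which is
infeasible. Ratios in $(a,b)$ are never best responses. The claim follows, and
we fix $\tau$ small enough for Steps 2 and 3.

\emph{Step 4: realization.} Assign one tone to each coupled pair of users and
two private tones to each user. There are $E\le9K/2$ tones, with frequencies
$\omega_i=\pi i/(E+1)$, $1\le i\le E$. On the tone of a coupled pair $\{k,j\}$,
give both users the weight $\beta_{ki}=\beta_{ji}=\sqrt{w^\circ_{kj}/s}$. The
shared tones of a user have total weight $\beta\le1/4$.

Divide the remaining weight $1-\beta$ between the user's private tones so that
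$\sum_i\beta_{ki}^2=1/2$; all its other weights are zero. This is possible by
continuity: using one private tone gives at least $9/16$, and an equal division
gives at most $(1-\beta)^2/2+\beta^2\le1/2$. Put $L=\lceil3sN\rceil$ and
\[
 \alpha_l^{(k)}=\sum_i\sqrt{\beta_{ki}}\cos(\omega_il),\qquad1\le l\le L .
\]
At most seven terms of this sum are nonzero.

If $\nu=\omega_i\pm\omega_{i'}$ is nonzero, any sum of $\cos(\nu l+\phi)$ over
consecutive integers has modulus at most $1/|\sin(\nu/2)|\le E+1$. For $L/E$
large, it follows that
\[
 r_k(m)=\Big(1-\frac{|m|}L\Big)\sum_i\beta_{ki}\cos(\omega_im)+O(E/L),
 \qquad|m|<L .
\]
The same bound and summation by parts give
\[
 \sum_{|m|<L}\Big(1-\frac{|m|}L\Big)^2\cos(\omega_im)\cos(\omega_{i'}m)
 =\frac L3\,\mathbf 1_{\{i=i'\}}+O(E).
\]
The factor $\min\{m/N_c,1\}$ in \eqref{eq:s} differs from $1$ at fewer than
$N_c$ lags. Hence \eqref{eq:s} and \eqref{eq:w} yield
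\begin{align*}
 w_{kj}&=s\sum_i\beta_{ki}\beta_{ji}+O(K/N)=w_{kj}^\circ+O(K/N),\\
 s_k&=2s\sum_i\beta_{ki}^2+O(K/N)=s+O(K/N),
\end{align*}
with constants independent of the formula. Take $N_f=CK^2$ for a large integer
constant $C$. The errors in the levels, and the summed errors in each row of
couplings, are then below $\tau/2$.

The number $s$, the amplitudes $\sqrt{\beta_{ki}}$ and the caps come from a
finite list that does not depend on the formula. Replace them by fixed, close
rational approximations, keeping zero amplitudes equal to zero. Each row of
couplings has at most five nonzero main terms, so the added error can be made
arbitrarily small. Round the cosines to precision $1/L$, which changes $r_k(m)$
by $O(1/L)$. Finally, scale each $\bal_k$ by a rational factor to bring its cap
within $\tau$ of the nominal one. The result is a $\tau$-copy with rational
taps, computed in polynomial time. It has an equilibrium if and only if the
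formula is satisfiable.

With $K/2$ variables and no clauses, Step 2 gives a different equilibrium for
each of the $2^{K/2}$ assignments.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:c}}\label{pr:c}

Consider one user and omit its index. Let $F(x)=f(x/(1+sx))$ and $d=c/I$. The
user maximizes $F(x)/(x+d)$ on $[0,\bar q/I]$. This function vanishes at zero
and at infinity, and its derivative has the sign of $d-D(x)$, where
$D=F/F'-x$. Write $v=sx$, and evaluate $\eta,\kappa$ at $\gamma=x/(1+v)$. Then
$xF'/F=\eta/(1+v)$ and $xF''/F'=(\kappa-2v)/(1+v)$, so
\begin{equation}\label{eq:D}
 D(x)=\frac{x(1+v-\eta)}\eta,\qquad D'(x)=\frac{2v-\kappa}\eta .
\end{equation}

\emph{Sufficiency of \eqref{eq:ca}.} Where $D>0$ we have
$v\ge\max\{\eta-1,0\}$, and hence $D'\ge0$. So $\{D>0\}$ is a half-line on
which $D$ is nondecreasing. The utility is therefore quasi-concave in the
user's power, and each solution of $D(x)=d$ is an unconstrained maximizer. A
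game on compact intervals whose payoffs are continuous, and quasi-concave in
the player's own action, has an equilibrium \cite{debreu}.

\emph{Sufficiency of \eqref{eq:cb}.} Where $D>0$, \eqref{eq:cb} gives
$\kappa\le\frac32v+\frac12(\eta-1)$; use $v>\eta-1$ if $\eta\ge1$, and $v\ge0$
otherwise. By \eqref{eq:D}, this says that $xD'/D\ge1/2$. Thus $D(x)=d$ has a
unique solution $x(d)$, and the derivative of $\log x(d)$ with respect to
$\log d$ lies in $(0,2]$. The only best response is
$\min\{\bar q,\,I\,x(c/I)\}$, whose logarithm is $1$-Lipschitz in $\log I$.
Lemma~\ref{lm:con} gives uniqueness and \eqref{eq:rate}.

\emph{Necessity of \eqref{eq:ca}.} Suppose that \eqref{eq:ca} fails at
$\gamma$. Choose $v$ with $\max\{\eta-1,0\}<v<\kappa/2$, and put
$\hat x=\gamma(1+v)$ and $s=v/\hat x>0$. Then $D(\hat x)>0>D'(\hat x)$. Give
user 1 this level, with $c_1=D(\hat x)$ and $\bar q_1=\hat x$, and consider all
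$I>0$. The ratio $\hat x$ is never a best response. For $I>1$ it is infeasible.
For $I<1$ it is interior and not stationary. For $I=1$ the utility is strictly
decreasing just to its left.

Best-response ratios are nonincreasing in $I$. Otherwise there would be best
responses $x<x'$ at interferences $I<I'$. Both ratios would be feasible in both
cases, and $d>d'$ would give
\[
 \frac{F(x')}{F(x)}\le\frac{x'+d}{x+d}<\frac{x'+d'}{x+d'}
 \le\frac{F(x')}{F(x)} .
\]
For any fixed $R>0$ and all large $d$, we have $F(2R)/(2R+d)>F(R)/d$. So the
maximizers tend to infinity as $I\to0$. Consequently there is a threshold
$I_0>0$ with the best-response property of Lemma~\ref{lm:gap}. Multiplying
$c_1$ and $\bar q_1$ by a common factor, we arrange that $I_0=2$.

Give user 2 the same level and $w_{21}=1$, and let $c_2\to\infty$. Its
unconstrained optimal ratios tend to infinity and satisfy $D(x)=c_2/(1+q_1)$.
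By \eqref{eq:D}, $D(x)\sim x^2/A$ as $x\to\infty$, where $A=\eta(1/s)/s$. Give
this user a cap so large that it never binds. Its best responses then satisfy
\[
 q_2=(1+o(1))\sqrt{Ac_2(1+q_1)},
\]
uniformly in $q_1\in[0,\bar q_1]$. Set $w_{12}=(Ac_2(1+2\hat x))^{-1/2}$. If
equilibria existed along a sequence $c_2\to\infty$, a limit point $q$ of $q_1$
would be a best response to
\[
 \Psi(q)=1+\sqrt{\frac{1+q}{1+2\hat x}} .
\]
Since $\Psi(2\hat x)=2$, this contradicts Lemma~\ref{lm:gap}.

\emph{Necessity of \eqref{eq:cb}.} By the preceding part we may assume
\eqref{eq:ca}. If \eqref{eq:cb} fails at $\gamma$, then $\eta<1$ and
$\kappa>(\eta-1)/2$ there. Take $s=0$ and $x_1=\gamma$. By \eqref{eq:D},
$D(x_1)>0$ and $x_1D'(x_1)/D(x_1)<1/2$. For $x_2$ slightly above $x_1$,
\[
 1\le D(x_2)/D(x_1)<\sqrt{x_2/x_1}.
\]
Put $I_i=1/D(x_i)$ and $q_i=x_iI_i$ for $i=1,2$. With unit circuit power and a
large cap, $q_i$ is a best response to $I_i$. We have $I_2\le I_1$ and
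$q_2I_2>q_1I_1$, so $q_2>q_1$. Define a symmetric two-user network by
\[
 w=\frac{I_1-I_2}{q_2-q_1}\ge0,\qquad
 \sigma^2=\frac{q_2I_2-q_1I_1}{q_2-q_1}>0 .
\]
Then $I_1=\sigma^2+wq_2$ and $I_2=\sigma^2+wq_1$. Both $(q_1,q_2)$ and
$(q_2,q_1)$ are equilibria.
\hfill$\blacksquare$

\end{document}
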